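# The price of determinism in on-line region prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transductive Confidence Machine (TCM), now known as conformal prediction, can be made asymptotically optimal under any distribution $P$ of the examples if it may break ties with random numbers. We ask what a predictor without random numbers can achieve while keeping the finite-sample guarantees of TCM. If its p-values must dominate independent uniform variables, the answer is governed by the Shannon entropy $H(P)$. A performance curve is attainable exactly when the error frequencies $C(\delta)\le\delta$ that it requires satisfy

$$\int_0^1\ln\frac{\delta}{\delta-C(\delta)}\,d\delta\le H(P).$$

In particular, asymptotic optimality is possible if and only if the entropy is infinite or the Bayes error is zero. If the guarantee is required only at each significance level separately, determinism costs nothing: on any countably generated object space, a single deterministic predictor is valid and asymptotically optimal under every $P$.

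## 1 Region predictors

We work in the setting of Vovk [9]. Objects belong to a measurable space $\mathbf X$ and labels to a finite set $\mathbf Y$. The examples $z_n=(x_n,y_n)$ are drawn independently from a distribution $P$ on $\mathbf Z:=\mathbf X\times\mathbf Y$.

At trial $n$ a *region predictor* sees $z_1,\dots,z_{n-1},x_n$ and outputs a set of labels for each significance level $\delta\in(0,1)$. The sets depend measurably on the data and shrink as $\delta$ grows. **Region predictors in this paper are deterministic** unless we say otherwise.

Put $\mathrm{err}_n(\delta):=1$ if the set misses $y_n$, and $\mathrm{err}_n(\delta):=0$ otherwise. A prediction with two or more labels is *uncertain*. Let $\mathrm{Err}_n(\delta)$ and $\mathrm{Unc}_n(\delta)$ count the errors and the uncertain predictions in the first $n$ trials. The *performance curve* $\mathbf P(\delta)$ of the predictor under $P$ is the essential supremum of $\limsup_n\mathrm{Unc}_n(\delta)/n$. It is non-increasing in $\delta$.

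The benchmark for $\mathbf P$ is built from the predictability $f(x):=\max_yP(y\mid x)$ and its distribution function $F$. For $s,\delta\in[0,1]$ put

$$T(s):=\int_0^1(F(\beta)-s)^+d\beta,\qquad \mathbf S(\delta):=\min\{s\in[0,1]:T(s)\le\delta\}.$$

Thus $T(s)$ is the least error frequency compatible with a frequency $s$ of uncertain predictions (Lemma 1 in the appendix). The function $\mathbf S$ is the *success curve*. The *critical significance level* $\delta_0:=T(0)$ is the Bayes error. A predictor is *asymptotically optimal* under $P$ if $\mathbf P=\mathbf S$ on $(0,1)$.

By [9], every predictor whose long-run error frequency is at most $\delta$ has $\mathbf P\ge\mathbf S$, and a TCM attains $\mathbf S$ when $F$ is continuous. For general $F$ that paper uses a randomised TCM, which draws a uniform random number at each trial. The predictor of [10], which attains $\mathbf S$ without knowing $P$, is also randomised. Our question is whether the random numbers are needed, and how much is lost without them.

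A coin shows the difficulty. Let $\mathbf X$ be a single point, let $\mathbf Y=\{0,1\}$, and let label 1 have probability $q\in(0,1/2]$. For $\delta<q$ we have $\mathbf S(\delta)=1-\delta/q$. The randomised TCM outputs $\{0\}$ on a random fraction of about $\delta/q$ of the trials. Every deterministic TCM is eventually always uncertain (see §5). Freezing the random numbers does not help, because on the trials chosen in advance the probability of error becomes about $q$ instead of $\delta$.

## 2 Separately and jointly valid region predictors

The guarantee of a TCM is much stronger than a bound on its long-run error frequency. Say that a predictor is *valid on* $D\subseteq(0,1)$ *under* $Q$ if a data sequence with law $Q^\infty$ can be coupled with independent uniform variables $U_1,U_2,\ldots$ in $[0,1]$ so that, almost surely,

$$\mathrm{err}_n(\delta)=1\ \Longrightarrow\ U_n\le\delta\qquad\text{for all $n$ and all }\delta\in D. \tag{1}$$

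The $U_n$ are used only to state the guarantee, and the predictor has no access to them. We distinguish two requirements.

- A predictor is *separately valid* if it is valid on each singleton $\{\delta\}$ under each $Q$. Its errors at each level are then dominated by independent Bernoulli variables. This is the conservative validity of [11], Chapter 2, for i.i.d. data.
- A predictor is *jointly valid* if it is valid on $(0,1)$ under each $Q$. Equivalently, its p-values $p_n:=\inf\{\delta:\mathrm{err}_n(\delta)=1\}$, with $\inf\emptyset:=1$, can be coupled so that $p_n\ge U_n$. This is the property used when p-values from different trials are combined.

Every TCM is jointly valid, since its p-values dominate those of its randomised version, which are independent and uniform [11].

The *entropy* $H(P)\in[0,\infty]$ is the supremum of the Shannon entropies, in nats, of the finite measurable partitions of $\mathbf Z$. For discrete $P$ it is the usual entropy. It is infinite when $F$ is continuous. For a non-decreasing function $C$ on $(0,1)$ with $0\le C(\delta)\le\delta$, define

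$$J(C):=\int_0^1\ln\frac{\delta}{\delta-C(\delta)}\,d\delta\ \in[0,\infty].$$

**Theorem 1** *Suppose a region predictor is valid on $(0,1)$ under $P$, and let $C_n(\delta):=\mathbb E\,\mathrm{Err}_n(\delta)/n$. Then, for every $n$,*

$$J(C_n)\le H(P).$$

It is known that the errors of a deterministic predictor cannot be exactly Bernoulli under all distributions ([11], Chapter 2). Theorem 1 measures the shortfall. For example, by Jensen's inequality the area between the diagonal and $C_n$ is at least $e^{-1-H(P)}$, however large $n$ is.

The functional $J$ is, in a slightly different form, the value of the static problem solved by Butucea, Delmas, Dutfoy and Fischer [2], who maximise the entropy of an ordered random vector with given absolutely continuous marginals. The coupling in Lemma 2 below is a discrete version of theirs.

## 3 Attainable performance curves

Our main result says that the entropy bound is the only obstacle created by determinism.

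**Theorem 2** *Let $P$ be any distribution on $\mathbf Z$ and let $R:(0,1)\to[0,1]$ be non-increasing. There is a jointly valid region predictor whose performance curve under $P$ satisfies $\mathbf P\le R$ if and only if $R\ge\mathbf S$ and*

$$\int_0^1\ln\frac{\delta}{\delta-T(R(\delta))}\,d\delta\le H(P). \tag{2}$$

As in [9], the predictor is designed for $P$ but is valid under every distribution.

Since $T(\mathbf S(\delta))=\min(\delta,\delta_0)$, the integrand in (2) is infinite at each $\delta\le\delta_0$ where $R(\delta)=\mathbf S(\delta)$. Taking $R:=\mathbf S$ and $R:=\mathbf P$ gives the following.

**Corollary 1** *A jointly valid region predictor that is asymptotically optimal under $P$ exists if and only if $\delta_0=0$ or $H(P)=\infty$. In all other cases every jointly valid region predictor has $\mathbf P(\delta)>\mathbf S(\delta)$ for Lebesgue-almost all $\delta\in(0,\delta_0)$.*

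So continuity of $F$ is far from necessary. Even a purely atomic $P$ admits an optimal predictor if its entropy is infinite. When the entropy is finite, one can still be optimal at selected levels.

**Corollary 2** *Let $0<d_1<\dots<d_k\le\delta_0$. A jointly valid region predictor with $\mathbf P(d_m)=\mathbf S(d_m)$ for all $m$ exists if and only if the entropy of the probability vector $(d_1,d_2-d_1,\dots,1-d_k)$ is at most $H(P)$.*

To see this, put $d_{k+1}:=1$ and apply Theorem 2 with $R:=1$ on $(0,d_1)$ and $R:=\mathbf S(d_m)$ on $[d_m,d_{m+1})$. The integral in (2) is then the stated entropy.

For instance, the coin with $q=0.1$ has entropy $0.325$. One can be optimal for it at the five levels $1\%,2\%,\dots,5\%$, which cost $0.279$. One cannot add the level $6\%$, which raises the cost to $0.334$.

Theorem 2 also covers limited randomisation. Suppose the predictor receives at each trial an independent random symbol from a fixed distribution of entropy $H'$. Treating the symbol as part of the object leaves $F$ unchanged, and the necessity proof uses validity only under the distribution being studied. So the criterion is (2) with $H(P)+H'$ on the right. If $\delta_0>0$ and $H(P)<\infty$, no fixed number of random bits per trial can replace the uniform random numbers of [9].

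## 4 Hashed TCM

Our predictors break ties by hashing the past data. Given the bag of past examples, their order carries about $H(P)$ nats per trial. If a TCM is run at level $C(\delta)$ in place of $\delta$, the variables $U_n$ in (1) can be chosen to reveal only about $J(C)$ nats per trial. As long as the balance is positive, a hash of the past looks random to someone who has seen only the $U_n$.

This kind of entropy accounting appears in repeated games played with a biased coin [3]. Hashing a partly revealed string is privacy amplification [1], and one hash function is chosen for a whole family of sources by a union bound, as in [8]. Entropy and stochastic domination also meet in the monotone Sinai theorem [7]. The additional difficulty here is that (1) must hold exactly, from the first trial, and under every $Q$.

**Parameters.** Divide the trials into blocks $j=1,2,\ldots$. Block $j$ has length $j$ and is preceded by $n_j:=j(j-1)/2$ trials. A *hashed TCM* has four parameters.

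1. Finite measurable partitions $\mathcal A_j$ of $\mathbf X$, each refining the previous one, with $|\mathcal A_j|\le j^{1/4}$. During block $j$ an example is recorded as a *letter* in $L_j:=\mathcal A_j\times\mathbf Y$. The past is then a word $w_j\in L_j^{n_j}$, and the block is a word $b_j\in L_j^j$. The *type* of a word is the set of its rearrangements. We write $t_j$ for the type of $w_j$ and $|t_j|$ for the number of words in it.
2. Increasing non-empty grids $D_j\subset(0,1)$ with $|D_j|\le j$ and dense union. Let $\lfloor\delta\rfloor_j$ be the largest element of $D_j\cup\{0\}$ not exceeding $\delta$.
3. Non-decreasing functions $c_j$ on $D_j\cup\{0\}$ with $0\le c_j(d)\le d$. They may depend on $t_j$. We extend them by $c_j(\delta):=c_j(\lfloor\delta\rfloor_j)$.
4. A mode. In the *joint mode* $\mathcal E_j:=\{D_j\}$, and in the *separate mode* $\mathcal E_j:=\{\{d\}:d\in D_j\}$.

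**Ranks.** Let $\hat P_j(y\mid x)$ be the relative frequency of $y$ among the past examples in the cell of $\mathcal A_j$ containing $x$, or $1/|\mathbf Y|$ if there are none. Let $f_j(x)>0$ be its maximum over $y$. Let $\hat y_j(x)$ be the first maximiser in a fixed ordering of $\mathbf Y$. Following [9], give a letter the strangeness

$$\alpha(x,y):=f_j(x)\,\mathbf 1\{y\ne\hat y_j(x)\}.$$

This function depends on the past only through $t_j$. For a word $b=(b(1),\dots,b(j))$ and a permutation $\sigma$ of $\{1,\dots,j\}$, define the sequential ranks

$$r_i(b,\sigma):=\#\bigl\{i'\le i:(\alpha(b(i')),\sigma(i'))\ge(\alpha(b(i)),\sigma(i))\bigr\},$$

where pairs are compared lexicographically. At the $i$th trial of the block, the *$\sigma$-rule* excludes a label $y$ at level $\delta$ if $r_i\le i\,c_j(\delta)$ when $y$ is substituted for the current label.

**The predictor.** Put $\eta_j:=(j+1)^{-2}$. The appendix specifies three further ingredients:

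- an integer $j_0$;
- fixed hash functions $\phi_j$ on $L_j^{n_j}$, whose values are permutations of $\{1,\dots,j\}$ or a symbol $*$;
- numbers $\Lambda_j(r)\ge0$, depending on $t_j$, which bound the information revealed by a block with rank vector $r$.

Each completed block $j$ is charged an amount $\ell_j$. Call $w_j$ *solvent* if

$$\ln|t_j|-\sum_{i<j}\ell_i\ge j^{3/2}. \tag{3}$$

There are three kinds of block.

1. If $j<j_0$ or $|t_j|=1$, the block is *plain*. It runs the ordinary TCM within the block: $y$ is excluded if, with $y$ as the current label, $\#\{i'\le i:\alpha(b_j(i'))\ge\alpha(b_j(i))\}\le i\lfloor\delta\rfloor_j$. The charge is $\ell_j:=\ln j!$.
2. If the block is not plain, $w_j$ is solvent and $\phi_j(w_j)$ is a permutation $\sigma$, the block is *active*. It runs the $\sigma$-rule. The charge is $\ell_j:=\ln(1/\eta_j)+\Lambda_j(r(b_j,\sigma))$.
3. Otherwise the block is *idle* and always outputs $\mathbf Y$. The charge is $\ell_j:=\ln(1/\eta_j)$.

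Since the partitions are nested, $w_j$ determines all earlier charges. The result is a deterministic region predictor.

## 5 Universal region predictors

Now suppose that $P$ is unknown. In this section the σ-algebra on $\mathbf X$ is countably generated, as it is for any Borel subset of a Euclidean space.

**Theorem 3** *There is a jointly valid region predictor such that, under every $P$ and for every $\delta$,*

$$\mathbf P(\delta)\le\mathbf S\bigl((1-e^{-H(P)})\,\delta\bigr).$$

This predictor is asymptotically optimal under every $P$ for which Corollary 1 allows it.

The factor $1-e^{-H(P)}$ cannot be improved in general. Let $\mathbf X$ be a point and let the labels be uniform, with $|\mathbf Y|\ge2$, so that $\delta_0=1-e^{-H(P)}$. The function $\delta\mapsto\delta_0\delta$ has $J=H(P)$. For $\kappa\in(\delta_0,1]$ the function $\min(\kappa\delta,\delta_0)$ is strictly larger, so $R(\delta):=\mathbf S(\kappa\delta)$ violates (2).

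With separate validity the loss disappears.

**Theorem 4** *There is a separately valid region predictor that is asymptotically optimal under every $P$.*

The reason is that a single level $\delta$ reveals at most $h(\delta):=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$ nats per trial. Below the critical level this is always less than $H(P)$, and above it no further errors are needed. One hash serves all levels at once.

Theorem 4 removes the random numbers from the optimality results for uncertain predictions in [9] and [10], while keeping Bernoulli domination of the errors. The predictor of [10] also maximises the frequency of empty predictions. No valid deterministic predictor can do that for all $P$, since under a point mass it cannot err at all. Atoms are likewise the obstacle in the recent derandomisation of multicalibration by Noarov and Roth [5], which concerns approximate guarantees in the batch setting.

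Our predictors use the order of the examples, although it carries no information about $P$. Under exchangeability this cannot be avoided.

**Proposition 1** *(a) The predictors of Theorems 2–4 keep their validity for the first $N$ trials under every exchangeable distribution on $\mathbf Z^N$, for every $N$.*

*(b) Suppose a region predictor ignores the order of past examples and, for every $n$, errs at trial $n$ with probability at most $\delta$ under every exchangeable distribution on $\mathbf Z^n$. Then for the coin of §1 with $q>\delta$ it has $\mathbf P(\delta)=1$.*

Part (b) applies to every TCM. It is an instance of the argument of [6].

## 6 Conclusion

The random numbers used by TCM are unnecessary if each significance level is judged on its own. If the levels are judged together, deterministic predictors attain exactly the performance allowed by (2).

We leave three questions open.

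- Our hash functions come from the probabilistic method. Can explicit functions computable in polynomial time be used?
- Proposition 1(b) assumes validity under finite exchangeability. Can a predictor that ignores the order, and is required to be valid only for i.i.d. data, satisfy Theorem 4?
- How fast can a deterministic predictor approach the curves allowed by (2)?

## Appendix: Proofs

### Properties of the success curve and entropy

**Lemma 1** *$T(s)$ is the minimum of $\int(1-f)\psi\,dP$ over measurable $\psi:\mathbf X\to[0,1]$ with $\int\psi\,dP=1-s$. It is attained by any such $\psi$ that equals 1 where $f$ is above some threshold and 0 where $f$ is below it. The function $T$ is continuous, non-increasing, and strictly decreasing where it is positive, and $T(1)=0$.*

**Proof** By Fubini's theorem,

$$\int(1-f)\psi\,dP=\int_0^1\int_{f\le\beta}\psi\,dP\,d\beta.$$

The inner integral is at least $0$ and at least $(1-s)-(1-F(\beta))$. For a threshold function, one of these two bounds is an equality at each $\beta$. The properties of $T$ follow from its formula. ∎

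The lemma holds for any measurable $[0,1]$-valued function in place of $f$. It implies that $T(\mathbf S(\delta))=\min(\delta,\delta_0)$, and that $T(s)<c$ whenever $c>0$ and $s>\mathbf S(c)$.

We use standard properties of entropy and mutual information $I(\cdot\,;\cdot)$; see [4]. In particular, the supremum defining $H(P)$ may be restricted to partitions from any generating algebra, because the entropy of a finite partition is continuous under approximation of its cells. Applied to the algebra generated by rectangles, this gives $H(P^n)=nH(P)$.

### Proof of Theorem 1 and of necessity in Theorem 2

Take a coupling with $U_i\le p_i$. The p-values are functions of the data and the $U_i$ are independent, so

$$nH(P)\ge I(p_1,\dots,p_n;U_1,\dots,U_n)\ge\sum_{i=1}^nI(p_i;U_i). \tag{4}$$

Validity gives $C_n(\delta)\le\delta$. Fix $\epsilon>0$ and put

$$g(\delta):=\frac1{\delta-C_n(\delta)+\epsilon},\qquad \chi(u,p):=g(u)\exp\Bigl(-\int_u^pg\Bigr)\mathbf 1\{u\le p\}.$$

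Then $\int_0^1\chi(u,p)\,du\le1$ for every $p$. The variational (Gibbs) inequality for mutual information therefore gives

$$I(p_i;U_i)\ge\mathbb E\ln\chi(U_i,p_i)=\int_0^1\ln g(\delta)\,d\delta-\int_0^1g(\delta)\,\mathbb P\{U_i\le\delta<p_i\}\,d\delta.$$

Since $U_i\le p_i$,

$$\mathbb P\{U_i\le\delta<p_i\}=\delta-\mathbb P\{p_i\le\delta\}\le\delta-\mathbb E\,\mathrm{err}_i(\delta).$$

Averaging over $i$ and using (4), we obtain $H(P)\ge\int_0^1\ln g-1$. As $\epsilon\downarrow0$ the right-hand side increases to $J(C_n)$, because $\int_0^1\ln\delta\,d\delta=-1$. This proves Theorem 1.

Now suppose that $\mathbf P\le R$. Fix $\delta$ and put $s_n:=\mathbb E\,\mathrm{Unc}_n(\delta)/n$. Let $\psi(x)$ be the average over $i\le n$ of the probability that the $i$th prediction has at most one label when $x_i=x$. Such a prediction errs with conditional probability at least $1-f(x)$. By Lemma 1,

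$$C_n(\delta)\ge\int(1-f)\psi\,dP\ge T(s_n).$$

The reverse Fatou lemma gives $\limsup_ns_n\le R(\delta)$. Hence

$$T(R(\delta))\le\liminf_nC_n(\delta)\le\delta. \tag{5}$$

So $R\ge\mathbf S$, and Fatou's lemma gives $J(T\circ R)\le\liminf_nJ(C_n)\le H(P)$. This proves necessity.

The derivation of (5) used only separate validity. Thus $\mathbf P\ge\mathbf S$ for separately valid predictors too.

### The information revealed by one block

Let $E=\{d_1<\dots<d_k\}\subset(0,1)$, and let $c$ be non-decreasing on $E$ with $0\le c(d)\le d$. Put $d_0=c(d_0):=0$ and $d_{k+1}=c(d_{k+1}):=1$. Let $c^E$ be the step function equal to $c(d_m)$ on $[d_m,d_{m+1})$. The intervals $(d_{m-1},d_m]$ are the *$E$-intervals*, and $\lambda(u)$ is the length of an interval $u$.

**Lemma 2** *Let $V$ be uniform on $(0,1]$, and define $v$ by $c(d_{v-1})<V\le c(d_v)$. There is a Markov kernel $W(u\mid v)$ producing an $E$-interval $u$ such that:*

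1. *$u$ has distribution $\lambda$;*
2. *if $d\in E$ and $V\le c(d)$, then $u\subseteq(0,d]$;*
3. *$I(v;u)=J(c^E)$.*

*In particular, $J(c^{\{d\}})\le h(c(d))$.*

**Proof** Put $\lambda_m:=d_m-d_{m-1}$, $a_m:=d_m-c(d_{m-1})$ and $a'_m:=a_m-\lambda_m\ge0$. Start a particle at state $v$. At state $m$ it stops with probability $\lambda_m/a_m$ and outputs $(d_{m-1},d_m]$. Otherwise it moves to $m-1$. At state 1 it always stops. Property 2 holds because the particle never moves up.

The particle visits $m$ with probability $a_m$. This is clear for $m=k+1$, and follows by downward induction from

$$a'_{m+1}+c(d_m)-c(d_{m-1})=a_m.$$

So it stops at $m$ with probability $\lambda_m$, which is property 1.

By the chain rule, the conditional entropy of $u$ given $v$ is $\sum_ma_mh(\lambda_m/a_m)$. Hence

$$I(v;u)=\sum_m(a'_m\ln a'_m-a_m\ln a_m)=\sum_m\int_{d_{m-1}}^{d_m}\Bigl(\ln\frac1{\delta-c(d_{m-1})}-1\Bigr)d\delta=J(c^E).$$

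The last claim holds because $I(v;u)$ is at most the entropy of $v$. ∎

Now fix a block $j$, a type $t_j$, and $E\in\mathcal E_j$. Let $\mathcal R_j:=\prod_{i=1}^j\{1,\dots,i\}$. We use the following fact.

> (R) If $b$ has an exchangeable distribution and $\sigma$ is uniform and independent of $b$, then $r(b,\sigma)$ is uniform on $\mathcal R_j$.

Indeed, the pairs $(\alpha(b(i)),\sigma(i))$ are exchangeable and distinct, and sequential ranks encode their ordering bijectively.

Define a kernel $K(u\mid r)$ from $\mathcal R_j$ to $j$-tuples of $E$-intervals as follows. Draw independent $V_i$, uniform on $((r_i-1)/i,r_i/i]$. Pass each of them independently through the kernel of Lemma 2 with $c=c_j$. We write $\lambda$ also for the product of the lengths in a tuple of intervals.

If $r$ is uniform, the $V_i$ are independent and uniform. So Lemma 2 gives

$$\frac1{j!}\sum_rK(u\mid r)=\lambda(u), \tag{6}$$

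$$K(u\mid r)>0,\quad d\in E,\quad r_i\le i\,c_j(d)\quad\Longrightarrow\quad u(i)\subseteq(0,d]. \tag{7}$$

Let $\Lambda^E(r)$ be the least $\ell\ge0$ such that the set $\{u:K(u\mid r)>e^\ell\lambda(u)\}$ has probability at most $\eta_j$ under $K(\cdot\mid r)$. Let $K'(\cdot\mid r)$ be $K(\cdot\mid r)$ conditioned on the complement of this set, for $\ell=\Lambda^E(r)$. Then $K'$ also satisfies (7), and

$$K'(u\mid r)\le\frac{K(u\mid r)}{1-\eta_j},\qquad K'(u\mid r)\le\frac{e^{\Lambda^E(r)}}{\eta_j}\lambda(u). \tag{8}$$

Finally, put

$$\Lambda_j(r):=\max_{E\in\mathcal E_j}\Lambda^E(r),\qquad I_j:=\max_{E\in\mathcal E_j}J(c_j^E).$$

**Lemma 3** *If $r$ is uniform on $\mathcal R_j$, then $\mathbb P\{\Lambda_j(r)>jI_j+2j^{3/4}\}=O(j^{-4})$, with an absolute constant.*

**Proof** Fix $E$, generate $r$, the $v_i$ and $u$ as above, and put

$$G_i:=\ln\frac{W(u(i)\mid v_i)}{\lambda(u(i))}.$$

These variables are i.i.d. with mean $J(c_j^E)\le I_j$. There are at most $j+1$ intervals, so $\mathbb Ee^{G_i}\le j+1$. Also $\mathbb Ee^{-G_i}\le1$. Hence $\mathbb E|G_i|^{32}\le32!\,(j+2)$.

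The Marcinkiewicz–Zygmund inequality bounds the 32nd central moment of $\sum_iG_i$ by a constant times $j^{16}\,\mathbb E|G_1|^{32}$. By Markov's inequality,

$$\mathbb P\Bigl\{\sum_iG_i>jI_j+j^{3/4}\Bigr\}=O(j^{17-24})=O(j^{-7}).$$

Given $r$ and the $v_i$, the ratio $K(u\mid r)/\prod_iW(u(i)\mid v_i)$ has mean at most 1. Its logarithm therefore exceeds $j^{3/4}$ with probability at most $e^{-j^{3/4}}$. Consequently,

$$\mathbb P\Bigl\{\ln\frac{K(u\mid r)}{\lambda(u)}>jI_j+2j^{3/4}\Bigr\}=O(j^{-7}).$$

Whenever $\Lambda^E(r)>jI_j+2j^{3/4}$, this event has conditional probability greater than $\eta_j$ given $r$. Such $r$ thus have total probability $O(j^{-5})$. Sum over the at most $j$ sets $E$. ∎

### Validity of hashed TCM

A *scenario* is a sequence $E_1,E_2,\ldots$ with $E_j\in\mathcal E_j$. For each scenario we construct kernels $M_j(u\mid w_j,b_j,\omega)$, which depend on the scenario only through $E_1,\dots,E_j$. Here $u$ is a $j$-tuple of $E_j$-intervals, and the *history* $\omega=(u_1,\dots,u_{j-1})$ lists the tuples produced for the earlier blocks. Write $M(\omega\mid w_j)$ for the probability of $\omega$ obtained by multiplying $M_1,\dots,M_{j-1}$.

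**Lemma 4** *One can choose $j_0$ and the $\phi_j$ so that, for every scenario, there are kernels with the following properties for all $j$.*

1. *$M_j(u\mid w_j,b_j,\omega)\le e^{\ell_j}\lambda(u)$.*
2. *If $M_j(u\mid w_j,b_j,\omega)>0$ and the $i$th trial of block $j$ is an error at a level $d\in E_j$, then $u(i)\subseteq(0,d]$.*
3. *For every type $t\subseteq L_j^{n_j}$ and every history $\omega$, the average of $M(\omega\mid w)$ over $w\in t$ is $\lambda(\omega)$.*

*Moreover, if $j\ge j_0$ and $w$ is uniform on a type, then for every permutation $\sigma$,*

$$\mathbb P\{w\text{ solvent},\ \phi_j(w)=\sigma\}\le\frac1{j!},\qquad \mathbb P\{w\text{ solvent},\ \phi_j(w)=*\}\le4\eta_j. \tag{9}$$

**Proof** We use induction on $j$. Property 3 is trivial for $j=1$. Suppose the earlier hash functions and kernels have been constructed, and property 3 holds for $j$. Write $\eta:=\eta_j$.

For each choice of $E_1,\dots,E_{j-1}$, $t$ and $\omega$, property 3 shows that

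$$\pi(w):=\frac{M(\omega\mid w)}{|t|\,\lambda(\omega)}$$

is a probability distribution on $t$. By (3) and property 1 for the earlier blocks,

$$\pi(w)\le e^{-j^{3/2}}\qquad\text{for every solvent }w. \tag{10}$$

*Choice of the hash function.* Choose the values $\phi_j(w)$ independently. Give each permutation probability $(1-3\eta)/j!$, and give $*$ probability $3\eta$.

For a fixed value $a$, the quantity $\pi\{w\text{ solvent},\phi_j(w)=a\}$ is a sum of independent terms with ranges $[0,\pi(w)]$. By (10), the squared lengths of these ranges sum to at most $e^{-j^{3/2}}$. By Hoeffding's inequality, the sum exceeds its mean by more than $\eta/j!$ with probability at most

$$\exp\bigl(-2\eta^2e^{j^{3/2}}/(j!)^2\bigr).$$

The number of choices of $(E_1,\dots,E_{j-1})$, $t$, $\omega$ and $a$ is at most

$$j^j\,(j|\mathbf Y|)^{j^2}(j+1)^{j^2}(j!+1)=e^{O(j^2\ln j)}.$$

The product of the last two displays is less than 1 for all $j\ge j_0$, where $j_0$ depends only on $|\mathbf Y|$. For such $j$ we can therefore fix one function $\phi_j$ such that, for all these choices,

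$$\nu(\sigma):=\pi\{w\text{ solvent},\phi_j(w)=\sigma\}\le\frac{1-2\eta}{j!},\qquad \pi\{w\text{ solvent},\phi_j(w)=*\}\le4\eta. \tag{11}$$

Averaging $\pi$ over $\omega$ with weights $\lambda(\omega)$ gives the uniform distribution on $t$. So (11) implies (9).

*Definition of $M_j$.* Fix $E_1,\dots,E_j$, $t$, $\omega$ and a type $t'\subseteq L_j^j$. We define $M_j$ for $w\in t$ and $b\in t'$ so that

$$\sum_{w\in t}\pi(w)\frac1{|t'|}\sum_{b\in t'}M_j(u\mid w,b,\omega)=\lambda(u). \tag{12}$$

Whether the block is plain depends only on $j$ and $t$. Suppose it is. Let $K_0$ be the kernel $K$ built with the identity function in place of $c_j$, and put

$$M_j(u\mid w,b,\omega):=\frac1{j!}\sum_\sigma K_0(u\mid r(b,\sigma)).$$

By (R) and (6), its average over $b\in t'$ is $\lambda(u)$. This gives (12). It also gives property 1, because $|t'|\le j!$. An error at level $d$ implies $r_i(b,\sigma)\le id$ for every $\sigma$, so (7) gives property 2.

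Suppose the block is not plain. If $w$ makes it active, put

$$M_j(u\mid w,b,\omega):=K'(u\mid r(b,\phi_j(w))).$$

Properties 1 and 2 follow from (8) and (7). The active words contribute to the left-hand side of (12) the amount

$$\rho(u):=\sum_\sigma\nu(\sigma)\frac1{|t'|}\sum_{b\in t'}K'(u\mid r(b,\sigma))\le\frac{1-2\eta}{1-\eta}\,\lambda(u)\le\lambda(u).$$

Here we used (11), (8), (R) and (6). The total mass of $\rho$ is $|\rho|=\sum_\sigma\nu(\sigma)\le1-2\eta$, and the idle words have $\pi$-mass $1-|\rho|$.

If $w$ makes the block idle, put

$$M_j(u\mid w,b,\omega):=\frac{\lambda(u)-\rho(u)}{1-|\rho|}.$$

This is a probability distribution, and it makes (12) exact. It is bounded by $\lambda(u)/\eta$, which is property 1. Property 2 holds because an idle block contains no errors.

*Property 3 for $j+1$.* By (12), the probability of the history $(\omega,u)$, averaged over $(w,b)\in t\times t'$, is $\lambda(\omega)\lambda(u)$. Every type in $L_j^{n_{j+1}}$ is a disjoint union of such products $t\times t'$. Finally, passing from $L_{j+1}$ to the coarser alphabet $L_j$ commutes with rearrangements. It therefore maps the uniform distribution on a type to the uniform distribution on a type. This proves property 3 for $j+1$. ∎

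From now on $j_0$ and the $\phi_j$ are those of Lemma 4.

**Lemma 5** *A hashed TCM is jointly valid in the joint mode and separately valid in the separate mode.*

**Proof** Fix a scenario. Draw the data from $Q^\infty$, and then draw $u_1,u_2,\ldots$ successively from the kernels $M_j$. Given its type, $w_j$ is uniform. So property 3 shows that the intervals produced for the different trials are independent, each with probability equal to its length. Draw each $U_n$ uniformly from the interval of trial $n$, independently given everything else. The $U_n$ are then independent and uniform on $[0,1]$.

An error at level $\delta$ in block $j$ is possible only if $\lfloor\delta\rfloor_j>0$, and it is then also an error at level $\lfloor\delta\rfloor_j$. If $\lfloor\delta\rfloor_j\in E_j$, property 2 gives $U_n\le\delta$.

In the joint mode the unique scenario therefore works for all $\delta$. In the separate mode, for a given $\delta$, take $E_j:=\{\lfloor\delta\rfloor_j\}$ whenever $\lfloor\delta\rfloor_j>0$, and any $E_j$ otherwise. ∎

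### Performance of hashed TCM

Let $H_j$ be the entropy under $P$ of a letter in $L_j$. It is non-decreasing in $j$. Say that the partitions *suit* $P$ if $H_j\to H(P)$ and each $P(y\mid\cdot)$ is measurable with respect to the σ-algebra they generate. Below, "eventually" means almost surely for all large $j$.

Suppose the partitions suit $P$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually the relative frequency of every letter in $w_j$ is within $j^{-9/10}$ of its probability. Since $|L_j|=O(j^{1/4})$, this has two consequences.

First, put $\hat H_j:=n_j^{-1}\ln|t_j|$ for $j\ge2$, and $\hat H_1:=0$. By the standard bound on the size of a type, $\hat H_j$ differs from the entropy of the letter frequencies by at most $|L_j|\ln(n_j+1)/n_j$. That entropy eventually differs from $H_j$ by $O(|L_j|j^{-9/10}\ln j)$. Hence

$$|\hat H_j-H_j|\le j^{-1/2}\qquad\text{eventually}. \tag{13}$$

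Second, for a cell $A\in\mathcal A_j$ and $x\in A$, eventually

$$P(A)\max_y|\hat P_j(y\mid x)-P(y\mid A)|\le(|\mathbf Y|+1)j^{-9/10},$$

simultaneously for all cells. The cell averages $P(y\mid A)$ converge to $P(y\mid\cdot)$ in $L^1$ by martingale convergence. So there are constants $\epsilon_j\to0$, depending only on $P$ and the partitions, such that

$$\int\max_y|\hat P_j(y\mid x)-P(y\mid x)|\,P(dx)\le\epsilon_j\qquad\text{eventually}. \tag{14}$$

Put $\gamma_j:=2\epsilon_j+2j^{-1/8}$.

**Lemma 6** *Let the partitions suit $P$. If $H(P)=0$, then $\mathbf P\equiv0$. If $H(P)>0$ and*

$$I_j\le H_j-j^{-1/5}\qquad\text{eventually}, \tag{15}$$

*then, for every $\delta$:*

1. *if $s\in[0,1]$ and $c_j(\delta)\ge T(s)+\gamma_j$ eventually, then $\mathbf P(\delta)\le s$;*
2. *if $\liminf_jc_j(\delta)\ge c$ almost surely for a constant $c>0$, then $\mathbf P(\delta)\le\mathbf S(c)$.*

**Proof** If $H(P)=0$, then almost surely all examples have the same letter in each alphabet, and all blocks are plain. For $j\ge2$ the true label has strangeness 0 and every other label has strangeness 1. The other labels are excluded as soon as $i\lfloor\delta\rfloor_j\ge1$. So the number of uncertain predictions per block is bounded, and $\mathbf P(\delta)=0$.

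Now let $H(P)>0$. By (13), eventually no block is plain.

Let $\mathbb P^*$ refer to the experiment in which the data have law $P^\infty$ and the permutation $\sigma$ for block $j$ is uniform and independent of them. The examples of block $j$ are independent of $w_j$. So (9) gives, for any event $B$ determined by $t_j$, $\sigma$ and these examples,

$$\mathbb P\{\text{block $j$ is active and $B$ holds with }\sigma=\phi_j(w_j)\}\le\mathbb P^*(B). \tag{16}$$

*Eventually all blocks are active.* By (16), (R), Lemma 3 and the Borel–Cantelli lemma, eventually $\ell_j\le jI_j+3j^{3/4}$. Using (15) and the monotonicity of $H_j$, we get, almost surely,

$$\sum_{i<j}\ell_i\le O(1)+\sum_{i<j}\bigl(iH_j-i^{4/5}+3i^{3/4}\bigr)=n_jH_j-\bigl(\tfrac59+o(1)\bigr)j^{9/5}.$$

By (13), eventually $\ln|t_j|\ge n_jH_j-j^{3/2}$. Hence $w_j$ is eventually solvent. The second bound in (9) is summable, so eventually every block is active.

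*Uncertain predictions in one block.* Work under $\mathbb P^*$, conditionally on a type $t_j$ for which the inequality in (14) holds and $c_j(\delta)\ge T(s)+\gamma_j$. Number the examples of the block from 1 to $j$. Represent $\sigma$ as the ranks of independent uniform variables $\tau_1,\dots,\tau_j$.

Choose $\beta$ and $\tau_0$ so that the set

$$\Theta:=\{(x,\tau):(f_j(x),\tau)\ge(\beta,\tau_0)\text{ lexicographically}\}$$

has probability $1-s$. Call an example *marked* if $(x,\tau)\in\Theta$ and $y\ne\hat y_j(x)$. The probability $\mu$ of being marked satisfies

$$\mu\le\int_\Theta(1-f_j)+\epsilon_j\le T(s)+2\epsilon_j.$$

The first inequality follows from (14). For the second, $\Theta$ solves the minimisation problem of Lemma 1 for $f_j$, and $\int|f_j-f|\,dP\le\epsilon_j$.

By Hoeffding's inequality, outside an event of probability at most $(j+1)\exp(-2j^{1/4})$ both of the following hold.

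- At most $(s+j^{-1/8})j$ of the pairs $(x_i,\tau_i)$ lie outside $\Theta$.
- For each $i$ with $j^{1/2}\le i\le j$, at most $(\mu+j^{-1/8})i$ of the first $i$ examples are marked.

Assume they hold. Let $i\ge j^{1/2}$ and $(x_i,\tau_i)\in\Theta$, and substitute a label $y\ne\hat y_j(x_i)$. Its strangeness is $f_j(x_i)>0$, so every earlier example counted in its rank is marked. The rank is thus at most

$$1+(\mu+j^{-1/8})i\le(T(s)+\gamma_j)i\le i\,c_j(\delta).$$

Hence all such labels are excluded. The $\sigma$-rule therefore makes at most $j^{1/2}+(s+j^{-1/8})j$ uncertain predictions in the block.

By (16) and the Borel–Cantelli lemma, the same bound eventually holds for the hashed TCM. Since $j=o(n_j)$, incomplete blocks are negligible, and claim 1 follows.

For claim 2, every $s\in(\mathbf S(c),1]$ has $T(s)<c$, so claim 1 applies to it. ∎

### Proof of sufficiency in Theorem 2

The function $C:=T\circ R$ is non-decreasing, $C(\delta)\le\delta$, and $J(C)\le H(P)$.

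Every finite measurable partition of $\mathbf Z$ has a refinement of the form $\mathcal A\times\mathbf Y$. Take a sequence of such partitions with entropies tending to $H(P)$. Refine them successively by one another and by the sets $\{x:P(y\mid x)\le a\}$ with $a$ rational. Start with the trivial partition and repeat terms as often as needed to ensure $|\mathcal A_j|\le j^{1/4}$. These partitions suit $P$.

Choose grids whose union contains the countably many discontinuities of $C$. Then $C(\lfloor\delta\rfloor_j)\to C(\delta)$ for every $\delta$. Use the joint mode, so that Lemma 5 gives joint validity. If $H(P)=0$, take $c_j:=0$ and apply Lemma 6.

Let $H(P)>0$. For $\theta\in(0,1)$ put $C_\theta(\delta):=\theta C(\delta)+(1-\theta)^2\delta$. Then

$$\delta-C_\theta(\delta)=\theta\,(\delta-C(\delta))+(1-\theta)\,\theta\delta.$$

So $J(C_\theta)$ is finite, and concavity of the logarithm gives

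$$J(C_\theta)\le\theta J(C)+(1-\theta)\ln(1/\theta).$$

Thus $J(C_\theta)<H(P)$ for all $\theta\in(e^{-H(P)},1)$, whether $H(P)$ is finite or not. For each such $\theta$ and all large $j$,

$$J(C_\theta)\le H_j-j^{-1/5},\qquad(1-\theta)^2\ge\sqrt{\gamma_j}.$$

Choose $\theta_j\to1$ so slowly that both inequalities hold with $\theta=\theta_j$ for all large $j$. Let $c_j:=C_{\theta_j}$ on $D_j$. Its step extension lies below $C_{\theta_j}$, so (15) holds.

If $C(\delta)>0$, then $c_j(\delta)\to C(\delta)$, and claim 2 of Lemma 6 gives $\mathbf P(\delta)\le\mathbf S(C(\delta))\le R(\delta)$.

If $C(\delta)=0$, then for large $j$,

$$c_j(\delta)\ge\sqrt{\gamma_j}\,\lfloor\delta\rfloor_j\ge\gamma_j=T(R(\delta))+\gamma_j,$$

and claim 1 gives $\mathbf P(\delta)\le R(\delta)$. ∎

### Proof of Theorems 3 and 4

Take partitions that generate the σ-algebra of $\mathbf X$. They suit every $P$. Take any admissible grids, and put $B_j:=(\hat H_j-2j^{-1/5})^+$, which is a function of $t_j$.

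In both theorems validity follows from Lemma 5, and the case $H(P)=0$ from Lemma 6. So let $H(P)>0$. By (13), $B_j\to H(P)$ almost surely, and eventually $B_j\le H_j-j^{-1/5}$. Hence (15) holds provided $I_j\le B_j$.

For Theorem 3, use the joint mode with $c_j(d):=(1-e^{-B_j})d$. Its step extension lies below the linear function $(1-e^{-B_j})\delta$, for which $J=B_j$. So $I_j\le B_j$. Moreover $c_j(\delta)\to(1-e^{-H(P)})\delta$, and claim 2 of Lemma 6 finishes the proof.

For Theorem 4, define $\kappa(B):=1$ for $B>\ln2$. For $B\le\ln2$, let $\kappa(B)$ be the solution of $h(\kappa)=B$ in $[0,1/2]$. Use the separate mode with

$$c_j(d):=\min(d,\kappa(B_j)).$$

By Lemma 2, $I_j\le\max_dh(c_j(d))\le B_j$. The function $\kappa$ is lower semicontinuous, so claim 2 of Lemma 6 gives

$$\mathbf P(\delta)\le\mathbf S\bigl(\min(\delta,\kappa(H(P)))\bigr).$$

It remains to check that $\kappa(H(P))\ge\delta_0$. This is clear if $H(P)>\ln2$. Otherwise let $m$ be the largest marginal probability of a label. Since $\ln(1/m)\le H(P)\le\ln2$, we have $m\ge1/2$. The Bayes error satisfies $\delta_0\le1-m\le1/2$, and therefore

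$$h(\delta_0)\le h(1-m)\le H(P).$$

As $\mathbf S$ vanishes on $[\delta_0,1]$, we obtain $\mathbf P\le\mathbf S$. The reverse inequality was noted after (5). ∎

### Proof of Proposition 1

(a) For complete blocks, the proof of Lemma 5 uses only the fact that a word is uniform given its type. This holds under exchangeability.

Suppose the last block $j$ is cut off after $m<j$ trials. Define its kernel as in Lemma 4, using words $b$, rank vectors and tuples $u$ of length $m$, and using $K$ in place of $K'$. The analogues of (R), (6) and (7) for length $m$ hold, and (11) is unchanged. So (12) and property 2 hold as before. Property 1 is not needed for the last block. The proof of Lemma 5 now applies.

(b) Suppose a label $y$ occurs $k$ times among the first $n-1$ examples, with $(k+1)/n>\delta$. Add one copy of $y$ to their bag and order the result uniformly at random. This distribution is exchangeable. With probability $(k+1)/n$ the last label is $y$, and the past bag is then the original one. So the prediction made from that bag must contain $y$.

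For the coin with $\delta<q\le1/2$, the strong law of large numbers shows that both labels satisfy this condition from some trial on. Hence $\mathbf P(\delta)=1$. ∎
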